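# A Short Proof that the Multiple Path Problem Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple path problem of Sheldon, Elmohamed and Kozen, an observer sees how many of $M$ independent sample paths of a Markov model emit each symbol at each time, and seeks the most probable collection of paths with those counts. We give a short proof that this problem is NP-hard when the model and the counts are both part of the input. The proof is one reduction from satisfiability, with no gadgets and no intermediate problem: each path holds a fixed literal and outputs clauses that contain it. A small modification shows that hardness persists with two symbols besides the start symbol and strictly positive transition probabilities.

## 1 Introduction

Given one output sequence of a Hidden Markov Model, the Viterbi algorithm efficiently recovers a most probable sequence of states. Motivated by surveys of migrating birds, which count individuals without identifying them, Sheldon, Elmohamed and Kozen [1] asked what happens when many paths are drawn and their outputs are pooled at each time. They called this the *multiple path problem*. Alongside their flow algorithms they state one formal result, Lemma 1 of [1], which says that the problem is NP-hard. They attribute it to a reduction from SET COVER and leave out the proof.

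We prove this result directly from the Cook–Levin theorem. Our Markov chain is a random walk on the occurrences of a single literal in a formula, and it outputs the clause it is visiting. The observations ask that every clause be visited. Since an output symbol names its clause, the states need not record the time or which path occupies them. The proof only asks whether probabilities are zero, so it involves no calculation.

Section 2 fixes notation, and section 3 contains the whole proof. Section 4 derives a stronger form of the theorem, and section 5 works through an example.

Several earlier works are closely related. Sheldon, Sun, Kumar and Dietterich [2] proved that inference is NP-hard for collective graphical models on trees. As we recall it, their reduction is from three-dimensional matching. That idea adapts to the present problem by using a chain of three states for each triple, and it even gives paths of constant length, which ours does not. If the hardness of matching is taken for granted, that argument is about as short as ours. However, its textbook proof needs truth-setting, satisfaction-testing and garbage-collection gadgets [3], and our argument removes that whole stage.

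The construction closest to ours is due to de Haan, Narodytska and Walsh [4, Theorem 1], for matrices with an automaton constraint on each row and a cardinality constraint on each column. It already has one row per variable and one column per clause, and it lets a true literal stay silent. It relies on a separate domain for each cell and on inequality constraints. The multiple path problem offers neither, and we do not need to simulate them. Their Theorem 7 is a related reduction from hitting set. We also borrow literal–clause pairs from Karp's reduction to CLIQUE [5], and the padding clauses $\{x,\neg x\}$ from the folklore reduction of satisfiability to hitting set.

We have not seen the SET COVER argument omitted from [1], or the treatment of these models in Sheldon's thesis [6], so we cannot compare with them. Our proof is also a covering argument and may share their idea. The simplification we claim is over the routes described above, with all steps back to satisfiability counted.

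## 2 Preliminaries

### 2.1 Model and Notation

We follow the notation of [1]. A Markov model consists of a finite state set $V$, rational transition probabilities $p(u,v)$, an alphabet $\Sigma$ and an output map $\sigma:V\to\Sigma$. Paths begin at a state $s$, the only state that outputs `start`. A collection of $M$ paths of length $T$ is a matrix $\mathbf Y=(y_{it})$ with one path in each row. Its probability is

$$\lambda(\mathbf Y)=\prod_{i=1}^{M}\prod_{t=1}^{T-1}p(y_{i,t},y_{i,t+1}).$$

The observations are multisets $A_1,\dots,A_T$ of $M$ symbols each, where $A_1$ consists of $M$ copies of `start`. We call $\mathbf Y$ *feasible* if its column $t$ outputs the multiset $A_t$ for every $t$. The multiple path problem takes the model and the observations as input, and asks for a feasible $\mathbf Y$ maximizing $\lambda(\mathbf Y)$.

### 2.2 Satisfiability

A *literal* is a variable $x_i$ or its negation $\neg x_i$, and a *clause* is a set of literals. We identify a truth assignment with its set of true literals, which contains exactly one member of each pair $\{x_i,\neg x_i\}$. An assignment *satisfies* a list of clauses if it meets each of them. The only result we use without proof is the Cook–Levin theorem [5, 7]: deciding whether a given list of clauses has a satisfying assignment is NP-complete.

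## 3 Multiple Path Problem

### 3.1 Reduction from Satisfiability

Let $C_1,\dots,C_m$ be clauses on variables $x_1,\dots,x_n$, with $n\ge1$. Adding the $n$ clauses $\{x_i,\neg x_i\}$ does not affect satisfiability, so we assume they are on the list. Let $C_0$ be the set of all $2n$ literals.

- **States.** Besides $s$, the states are the pairs $(\ell,j)$ with $0\le j\le m$ and $\ell\in C_j$. State $(\ell,j)$ outputs $j$.
- **Transitions.** From $s$, move to a uniformly random pair. From a pair, move to a uniformly random pair with the same literal, possibly the same pair.
- **Observations.** There are $M=n$ paths of length $T=m+1$. For $j=1,\dots,m$, at time $j+1$ one path outputs $j$ and the others output $0$.

This instance can be written down in polynomial time.

### 3.2 Hardness

**Theorem 1.** *The multiple path problem is NP-hard. In fact, it is NP-hard to decide whether some feasible collection has positive probability, even when $M$ is written in unary.*

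*Proof.* We show that the instance above has a feasible collection of positive probability if and only if the clauses are satisfiable.

Suppose such a collection exists. After leaving $s$, each path keeps a single literal. Let $L$ be the set of these literals, so $|L|\le n$. For each $j\ge1$ some path outputs $j$, so $L$ meets $C_j$. In particular, $L$ meets all $n$ disjoint pairs $\{x_i,\neg x_i\}$, and hence contains exactly one literal from each. Thus $L$ is a satisfying assignment.

Conversely, given a satisfying assignment, give its $n$ literals to the $n$ paths, one each. At time $j+1$, choose a path whose literal $\ell$ lies in $C_j$ and put it in state $(\ell,j)$. Put every other path in state $(\ell',0)$, where $\ell'$ is its own literal. This collection is feasible, and all its transitions have positive probability.

Hence an algorithm for the multiple path problem decides satisfiability: we check whether it returns a collection of positive probability. ∎

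The last step applies equally to any algorithm that approximates the maximum of $\lambda$ within a multiplicative factor. No such algorithm runs in polynomial time unless P = NP.

## 4 Binary Outputs and Positive Transitions

The proof of Theorem 1 is complete. It uses a growing alphabet and transitions of probability zero. Both are allowed in [1], but neither is essential.

To shrink the alphabet, we let the state record the time. Take $s$ and the triples $(\ell,j,b)$, where $\ell$ is a literal, $1\le j\le m$ and $b\in\{0,1\}$, with $b=1$ allowed only if $\ell\in C_j$. Each triple outputs $b$. From $s$, move uniformly to a triple with $j=1$. From $(\ell,j,b)$ with $j<m$, move uniformly to a triple $(\ell,j+1,b')$. Triples with $j=m$ are absorbing. Keep $M=n$ and $T=m+1$, and require exactly one path to output $1$ at each time $2,\dots,T$, with the others outputting $0$.

At time $j+1$, identify $(\ell,j,1)$ with the old state $(\ell,j)$, and $(\ell,j,0)$ with the old state $(\ell,0)$. This gives a bijection between the feasible collections of positive probability in the two models. So the new model has such a collection exactly when the clauses are satisfiable.

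To remove the zeros, let $K\ge2$ be the number of states of the new model and $p$ its transition probabilities. Let $R=M(T-1)$ be the number of transitions in a collection. Put $\varepsilon=K^{-R}$ and

$$p'(u,v)=(1-\varepsilon)\,p(u,v)+\varepsilon/K .$$

These are positive transition probabilities of polynomial bit length. Write $\lambda'$ for the probability of a collection under $p'$.

**Corollary 2.** *The multiple path problem remains NP-hard when the alphabet is $\{\texttt{start},0,1\}$, all transition probabilities are positive, and exactly one path outputs $1$ at each time after the first.*

*Proof.* Each row of $p$ is uniform on its support, so $p(u,v)>0$ implies $p(u,v)\ge1/K$, and hence $p'(u,v)\ge1/K$. A collection with $\lambda(\mathbf Y)>0$ therefore has $\lambda'(\mathbf Y)\ge K^{-R}$. A collection with $\lambda(\mathbf Y)=0$ uses a transition with $p'(u,v)=\varepsilon/K$, so $\lambda'(\mathbf Y)\le K^{-R-1}$. Thus the maximum of $\lambda'$ over feasible collections is at least $K^{-R}$ if and only if the clauses are satisfiable. ∎

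## 5 Demonstration

We illustrate the reduction of section 3 on $(x\vee y)\wedge(\neg x\vee y)\wedge(\neg x\vee\neg y)$. After padding, the clauses are

$$C_1=\{x,y\},\quad C_2=\{\neg x,y\},\quad C_3=\{\neg x,\neg y\},\quad C_4=\{x,\neg x\},\quad C_5=\{y,\neg y\}.$$

The satisfying assignment $\{\neg x,y\}$ yields the following collection.

| Time | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Path 1 | $s$ | $(\neg x,0)$ | $(\neg x,2)$ | $(\neg x,3)$ | $(\neg x,4)$ | $(\neg x,0)$ |
| Path 2 | $s$ | $(y,1)$ | $(y,0)$ | $(y,0)$ | $(y,0)$ | $(y,5)$ |
| Observed | `start` twice | $\{0,1\}$ | $\{0,2\}$ | $\{0,3\}$ | $\{0,4\}$ | $\{0,5\}$ |

Both true literals lie in $C_2$, but only one path reports that clause at time 3. Because the other may output $0$, an exact count expresses the condition that at least one literal is true. The last two observations force one path to hold a literal of $x$ and the other a literal of $y$.
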